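\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\As}[1]{$\mathcal{A}.\ref{#1}$}
\newcommand{\idea}{\noindent\textbf{Proof Idea: }}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\He}{He}

\title{Monosynaptic Causal Effects from Arbitrarily Weak Stimulation: Identification and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stimulating a presynaptic neuron is the usual way to seek ground truth for synaptic inference from spike trains. Saccomano et al.\ found in simulation that even strong stimulation leaves the evoked spikes confounded with the surrounding network. Here it is shown that the spikes need not be randomized at all. If the stimulated neuron has any private Gaussian input noise, arbitrarily weak excitation identifies what the target would have done had that neuron been silent. The hidden circuit may be arbitrary and recurrent, and no separation of timescales is assumed. The statistical cost is then determined. With $n$ trials and any fixed bound on amplitude, the minimax error is
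\[
\exp\Big\{-\big(\artanh\beta+o(1)\big)\frac{\log n}{\log\log n}\Big\},
\]
where $\beta$ is a compliance exponent that reduces to the private fraction of input variance for a single time bin. An explicit estimator attains this rate, and no choice of waveforms or adaptive design improves it. Excitation of unlimited strength gives a polynomial rate, but never that of a randomized experiment. For a leaky integrate-and-fire neuron with common input fraction $c$, every depolarizing protocol has worst-case error at least $n^{-(1-c)/2-o(1)}$. Finally, one weak stimulus level yields a finite-sample test of the assumptions behind an observational estimator, and the test is consistent whenever that estimator is biased.
\end{abstract}

\section{Introduction}

A short-latency peak in the cross-correlogram of two neurons is commonly read as evidence of a synapse \cite{english,platkiewicz}. Since nearly all of the circuit is unobserved, this reading rests on assumptions about common input \cite{mehler}. Saccomano, McKenzie, Rotstein and Amarasingham \cite{source} made the assumptions explicit. They defined the effect of a reference neuron on a target by comparing the observed target train with the one that would have occurred, under frozen background noise, had the reference been silent. They estimated this effect under conditional uniformity and a separation of timescales.

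Those authors also explained why the problem does not end there. Their background timescale $\Delta$ appears impossible to choose from observational data. An experiment that assigned presynaptic spikes at random would permit a check, but in their simulations neither current injection nor channelrhodopsin produced such an assignment. Common input correlations survived a severalfold increase in firing rate. This leaves open whether achievable stimulation can recover the causal effect, or test the assumptions, and at what cost.

The theory of instrumental variables is discouraging on this point. A randomized stimulus is an instrument, a view developed for optogenetics by Lepper\o d et al.\ \cite{lepperod}. An instrument generally reveals effects only for the units whose treatment it changes \cite{imbens,heckman}. The quantity wanted here concerns spontaneous spikes, which would have occurred without excitation. Such quantities are usually bounded rather than identified \cite{mogstad,tan}. Recent observational methods recover connectivity within specified network models \cite{desantis,mossel,wakhloo}, but a ground-truth experiment should not depend on a model of the target.

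This article uses the fact that a stimulus enters the membrane equation in the same place as the neuron's own noise. If part of that noise is private and Gaussian, every response probability is an entire function of stimulus amplitude. Weak excitation therefore determines the response to overwhelming inhibition (Theorem~\ref{thm:id}). The main result gives the cost of this continuation, including the leading constant in the exponent (Theorem~\ref{thm:main}). For a given waveform and Gaussian common input, the exponent has the same order even if the reference neuron is fully known (Theorem~\ref{thm:every}). Testing assumptions is much easier (Theorem~\ref{thm:test}). Unlimited excitation remains polynomially worse than randomization (Theorem~\ref{thm:strong}), which gives the simulations of \cite{source} a counterpart covering every depolarizing waveform and every method of analysis. Table~\ref{tab:rates} compares the designs.

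\begin{table}[ht]
\centering
\caption{Minimax error for the causal effect after $n$ trials}
\label{tab:rates}
\begin{tabular}{ll}
\toprule
\textbf{Available stimulation} & \textbf{Error}\\
\midrule
Ideal randomization, or unlimited inhibition & $O(n^{-1/2})$\\
Unlimited excitation & between $n^{-\beta/2-o(1)}$ and $O(n^{-\beta/300})$\\
Bounded amplitude, excitatory or of both signs & $\exp\{-(\artanh\beta+o(1))\log n/\log\log n\}$\\
\bottomrule
\end{tabular}
\end{table}

Identification by analytic continuation is an established idea. Arellano and Bonhomme \cite{arellano} assume analyticity in a selection model, and Gaillac and Gautier \cite{gaillac} obtain minimax rates for random coefficients when regressors vary little. Closest in spirit are Eckles et al.\ \cite{eckles}, who use exogenous noise in an observed running variable to balance a latent confounder. In our setting the noisy variable is a hidden path, and the rule converting it to spikes is unknown. Stable extrapolation of entire functions is studied in \cite{batenkov}. Our lower bounds use the two-point method and its duality with approximation \cite{donoho,polyanskiy}. To our knowledge, the identification result for spiking circuits and the rates above are new.

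\section{Preliminary considerations}

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function. The Hermite polynomials are defined by $e^{zx-z^2/2}=\sum_j\He_j(x)z^j/j!$.

Let $\xi$ be a centered Gaussian process with continuous paths on $[0,D]$. It represents a noise current, or the time integral of one if the noise is white. Let $H$ be its Cameron--Martin space, with norm $\|\cdot\|$. This norm measures a waveform in standard deviations of the noise. For stationary Ornstein--Uhlenbeck (OU) noise with variance $\sigma_p^2$ and timescale $\tau_I$, $H$ contains all smooth functions and
\begin{equation}\label{eq:ou}
\|h\|^2=\frac{h(0)^2}{\sigma_p^2}+\frac{\tau_I}{2\sigma_p^2}\int_0^D\big(h'+h/\tau_I\big)^2dt .
\end{equation}
Each $h\in H$ has a measurable linear functional $\hat h$ such that $\hat h(\xi)\sim\mathcal N(0,\|h\|^2)$ and $\hat h(s)=\langle h,s\rangle$ for $s\in H$. The Cameron--Martin theorem says that the law of $\xi+h$ has density $\exp\{\hat h-\|h\|^2/2\}$ with respect to that of $\xi$ \cite{bogachev}. We use the following standard consequence.

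\begin{lemma}\label{lem:entire}
Let $\omega$ be independent of $\xi$, let $W$ be bounded and measurable, and let $\|h\|=1$. Write $W_x=W(\omega,\xi+xh)$. Then $F(x)=\E W_x$ extends to an entire function, and for real $x,y$,
\[
|F(x+iy)|\le e^{y^2/2}\,\E|W_x|,\qquad |F^{(j)}(x)|\le\sqrt{j!}\,(\E W_x^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
With $N=\hat h(\xi)$, the extension is $F(z)=\E[W_0e^{zN-z^2/2}]$. The first bound follows from $|e^{zN-z^2/2}|=e^{y^2/2}e^{xN-x^2/2}$ for $z=x+iy$. Also $F(x+z)=\E[W_xe^{zN-z^2/2}]$, so $F^{(j)}(x)=\E[W_x\He_j(N)]$. Apply Cauchy--Schwarz and $\E\He_j(N)^2=j!$.
\end{proof}

\section{Causal inference model for a stimulated neuron}

\subsection{Formulation}

A trial lasts for a time $D$. Under a stimulus $s$, the reference neuron emits a spike train $\bR(s)$ and the target emits $\bT(s)$. The stimulus and these two trains are all that is observed. A background variable $\omega$ collects the initial state, the common inputs and the noise of every other neuron. As in \cite{source}, $\bT^{(\br)}$ is the target train under $do(\bR=\br)$ with $\omega$ frozen. A specification of these objects and their law is called a \emph{circuit}.

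Fix a function of the target train with values in $[0,1]$, such as the indicator of a spike or a count divided by its maximum. Write $Y(s)$ and $Y^{(\br)}$ for its values on $\bT(s)$ and $\bT^{(\br)}$. The estimand is
\begin{equation}
\theta=\E Y(0)-m,\qquad m=\E Y^{(\emptyset)}.
\end{equation}
This is the total effect of the spontaneous reference spikes, and it may have either sign. For spike counts in the model of \cite{source}, it is the expectation of their $\theta_{syn}$, up to normalization.

\subsection{Assumptions}

\begin{assume}\label{as:noise}
\textbf{Private noise:} $\bR(s)=\mathsf R(\omega,\xi+s)$ for a measurable map $\mathsf R$, where $\xi$ is Gaussian and independent of $\omega$.
\end{assume}

\begin{assume}\label{as:excl}
\textbf{Exclusion:} $\bT^{(\br)}=\mathsf T(\omega,\br)$ for a measurable map $\mathsf T$, and $\bT(s)=\bT^{(\bR(s))}$.
\end{assume}

\begin{assume}\label{as:sil}
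\textbf{Silencing:} For a given waveform $h\in H$, $\Prob(\bR(-xh)\neq\emptyset)\to0$ as $x\to\infty$.
\end{assume}

\begin{assume}\label{as:comp}
\textbf{Gaussian compliance:} $\|h\|=1$, and for some $\beta\in(0,1)$, $C\ge1$ and all $x\ge0$,
\[
\Prob(\bR(-xh)\neq\emptyset)\le Ce^{-\beta x^2/2},\qquad \Prob(\bR(xh)=\emptyset)\le Ce^{-\beta x^2/2}.
\]
\end{assume}

We refer to these as $\mathcal A.1$--$\mathcal A.4$. The map $\mathsf R$ solves the whole network, so \As{as:noise} allows feedback, bursting, adaptation and common input on any timescale. \As{as:excl} says that the stimulus and private noise reach other cells only through reference spikes. It requires a cell-specific stimulus. \As{as:sil} concerns strong inhibition that is never delivered. Its quantitative form, \As{as:comp}, is needed only for rates. Section~\ref{sec:lif} verifies the assumptions for integrate-and-fire neurons.

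The simplest example is a trial with one time bin. In the \emph{threshold unit}, the reference fires one spike at a fixed time if
\begin{equation}\label{eq:unit}
U+\hat h(\xi+s)>0,\qquad U\sim\mathcal N(0,\sigma_U^2),\qquad \sigma_U^2=(1-\beta)/\beta,
\end{equation}
and is otherwise silent. Here $\|h\|=1$, and the common input $U$ is part of $\omega$. Both probabilities in \As{as:comp} equal $\Phi(-\sqrt\beta x)$, and $\beta$ is the private fraction of input variance.

\subsection{Identification}

A family of laws \emph{determines} a quantity if any two circuits that satisfy the stated assumptions and share those laws also share the quantity. The two circuits may have different noise laws.

\begin{theorem}\label{thm:id}
Assume \As{as:noise} (private noise) and \As{as:excl} (exclusion), and let $a>0$.
\begin{enumerate}
\item[(i)] For $h_1,\dots,h_p\in H$, the laws of $(\bR(s),\bT(s))$ for $s=\sum_i z_ih_i$ with $z\in[0,a]^p$ determine these laws for all $z\in\mathbb R^p$.
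\item[(ii)] Under \As{as:sil} (silencing), the laws for $s=zh$ with $0\le z\le a$ determine the law of $\bT^{(\emptyset)}$, and hence $\theta$.
\end{enumerate}
\end{theorem}

\idea Continue analytically in $z$, then let $z\to-\infty$ (Appendix~\ref{app:id}).

Suppose that the reference train has only two values, coded $X=0$ (silent) and $X=1$, that $Y$ is binary, and that \As{as:comp} holds. Letting $z\to+\infty$ then also determines $m_1=\E Y^{(X=1)}$. For a monotone excitatory synapse, the probabilities of causation are \cite{tian}
\[
PNS=m_1-m,\qquad PN=\frac{\theta}{\Prob(X=1,Y=1)},\qquad PS=\frac{m_1-\E Y(0)}{\Prob(X=0,Y=0)},
\]
with denominators taken from spontaneous activity. Thus all three are identified without the ideal experiment used for them in \cite{source}.

\begin{remark}
Private noise cannot be dropped. If the reference fires exactly when $U+z>0$, no stimulus with $|z|\le a$ silences it on $\{U>a\}$. On that event $Y^{(\emptyset)}$ can be changed without changing any observed law.
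\end{remark}

\subsection{Point estimation}

The estimators use the observable function
\begin{equation}\label{eq:f}
f(z)=\E\big[Y(zh)\ind\{\bR(zh)=\emptyset\}\big]=\E\big[Y^{(\emptyset)}\ind\{\bR(zh)=\emptyset\}\big].
\end{equation}
A fair coin makes each of $n$ trials either a sham, with no stimulus, or a probe. A probe receives $Z_jh$, with $Z_j$ drawn independently from a distribution on $[0,a]$. Given a weight function $w$, set
\begin{equation}\label{eq:est}
\hat\theta=\frac1n\sum_{j=1}^n\Gamma_j,\qquad
\Gamma_j=\begin{cases}2Y_j&\text{on a sham,}\\-2w(Z_j)Y_j\ind\{\bR_j=\emptyset\}&\text{on a probe.}\end{cases}
\end{equation}
Trials are independent copies of one circuit except in Section~\ref{sec:ci}. Consequently,
\begin{equation}\label{eq:bv}
\E|\hat\theta-\theta|\le\big|\E[w(Z)f(Z)]-m\big|+2\max(1,\|w\|_\infty)/\sqrt n .
\end{equation}

Our first design is polynomial extrapolation. For $L>0$, let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange weights for evaluation at $-L$ from the nodes $ia/k$, $0\le i<k$. Take $Z=ia/k$ with probability $|\ell_i|/\sum_j|\ell_j|$, and put $w(ia/k)=\operatorname{sign}(\ell_i)\sum_j|\ell_j|$.

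\begin{prop}\label{prop:poly}
Under \As{as:noise} and \As{as:excl}, for any nonzero $h\in H$ this design satisfies
\[
\E|\hat\theta-\theta|\le\Prob(\bR(-Lh)\neq\emptyset)+\frac{(\|h\|(L+a))^k}{\sqrt{k!}}+\frac{2\,(2e(1+L/a))^k}{\sqrt n}.
\]
With $a$ fixed, $k=\lceil\sqrt{\log n}\rceil$ and $L=k^{1/4}$, it is consistent under \As{as:sil}. This choice uses no knowledge of the neuron or its noise.
\end{prop}

\noindent\textbf{Proof:} Appendix~\ref{app:upper}.

The sharp rate needs a design adapted to $\beta$. Put
\[
\lambda=\frac{1+\beta}2,\qquad \nu=\frac{1-\beta}2,\qquad \kappa=\frac12\log\frac\lambda\nu=\artanh\beta .
\]
The \emph{binomial design} of order $k\geq 1$ draws $K\sim\mathrm{Binomial}(k,1/2)$ and uses
\begin{equation}\label{eq:binom}
Z=\frac{aK}k,\qquad w(Z)=\frac{(-1)^Ke^{\lambda Z^2/2}}{d_k},\qquad
d_k=\int_0^\infty\Big(\frac{1-e^{-\sqrt\lambda\,at/k}}2\Big)^k\phi(t)\,dt .
\end{equation}

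\begin{prop}\label{prop:binom}
Under \As{as:noise}, \As{as:excl} and \As{as:comp}, the binomial design has $|\E[w(Z)f(Z)]-m|\le Cb_k$ and $1\le\|w\|_\infty\le W_k$, where
\[
b_k=17\sqrt k\,e^{-\kappa k+2a\sqrt k+a^2/4},\qquad W_k=3e^{2a\sqrt k+a^2/2}\big(22k/a^2\big)^{k/2}.
\]
\end{prop}

\idea The function $e^{\lambda z^2/2}f(z)$ is $m$ times a multiple of the Mills ratio, plus an entire function of slower growth. A finite difference of order $k$ suppresses the second term relative to the first (Appendix~\ref{app:upper}). Ratios of this kind are familiar from Levin's method of accelerating convergence \cite{levin}.

\subsection{Confidence intervals}\label{sec:ci}

Trials may also be successive windows of one nonstationary recording. Let $\mathcal F_j$ contain all backgrounds, noises and assignments through trial $j$. Suppose that, given $\mathcal F_{j-1}$, trial $j$ satisfies \As{as:noise}, \As{as:excl} and \As{as:comp} with a common $h$ and $\beta$ and an $\mathcal F_{j-1}$-measurable constant $C_j$. Its assignment is independent of $(\mathcal F_{j-1},\omega_j,\xi_j)$. The circuit may otherwise change arbitrarily, including in response to earlier probes. The realized effect along the recorded history is
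\[
\bar\theta_n=\frac1n\sum_{j=1}^n\big(Y_j(0)-Y_j^{(\emptyset)}\big).
\]

\begin{prop}\label{prop:ci}
For the binomial design, with probability at least $1-\alpha$,
\[
|\hat\theta-\bar\theta_n|\le\frac{b_k}n\sum_{j=1}^nC_j+3\|w\|_\infty\sqrt{2\log(2/\alpha)/n}.
\]
\end{prop}

\begin{proof}
The variable $\Gamma_j-(Y_j(0)-Y_j^{(\emptyset)})$ is bounded in absolute value by $3\|w\|_\infty$. By Proposition~\ref{prop:binom}, its conditional mean given $\mathcal F_{j-1}$ is at most $C_jb_k$ in absolute value. Apply the Azuma--Hoeffding inequality to the centered variables, each of which has conditional range at most $6\|w\|_\infty$.
\end{proof}

A bound on the average of the $C_j$ thus gives a finite-sample interval, for excitation and inhibition alike.

\subsection{The sharp rate}

For a class $\mathcal C$ of circuits and a set $\mathcal S$ of stimuli, define
\[
\mathcal R_n(\mathcal C,\mathcal S)=\inf\ \sup_{\mathcal C}\ \E|\hat\theta-\theta| .
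\]
The infimum is over all estimators using the complete spike trains, and all designs that choose each stimulus from $\mathcal S$ using earlier trials and external randomness. In statements about $\mathcal R_n$, the outcome is the indicator of a target spike. The upper bounds hold for every outcome in $[0,1]$. Fix the noise law, $h$ and $C$, and let $\mathcal C_\beta$ consist of all circuits satisfying \As{as:noise}, \As{as:excl} and \As{as:comp}.

The amplitude $a=a_n$ may vary with $n$, subject to
\begin{equation}\label{eq:range}
a_n\ge n^{-o(1)},\qquad a_n^2=o(\log n).
\end{equation}
Define $k_n=\log n/\log(a_n^{-2}\log n)$. For fixed $a$, $k_n\sim\log n/\log\log n$.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:range} holds and that
\[
\{zh:0\le z\le a_n\}\subseteq\mathcal S_n\subseteq\{s\in H:\|s\|\le a_n\}.
\]
Then
\[
\mathcal R_n(\mathcal C_\beta,\mathcal S_n)=\exp\big\{-(\artanh\beta+o(1))\,k_n\big\},
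\]
and binomial designs attain this rate. If instead $a_n\le n^{-\epsilon}$ for some $\epsilon>0$, the risk is bounded away from zero.
\end{theorem}

\idea For the upper bound, take $k$ slightly below $k_n$ in Proposition~\ref{prop:binom}. For the lower bound, let the target of a threshold unit depend on the common input through two Hermite functions of order slightly above $k_n$. The resulting change in $f$ is explicit. It vanishes to order $k$ at the origin, yet moves $\theta$ by $e^{-(\kappa+o(1))k}$ (Appendix~\ref{app:main}).

The same rate holds at both ends of the inclusion. Over this class, one excitatory waveform does as well as all waveforms of both signs. A fixed amplitude bound does not appear in the leading term.

\section{Causal inferences in dynamical systems}\label{sec:lif}

\subsection{Leaky integrate-and-fire reference neuron}

Consider a leaky integrate-and-fire (LIF) neuron with the common input structure of \cite{source}. In units where the reset is $0$ and the threshold is $1$,
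\begin{equation}\label{eq:lif}
\frac{dV}{dt}=-\frac V{\tau_m}+J(t)+\zeta(t)+\xi(t)+s(t),\qquad V(0)=0 .
\end{equation}
After a spike, $V$ is held at $0$ for a time $\tau_r>0$. The common input $\zeta$ and private input $\xi$ are independent stationary OU processes with timescale $\tau_I$. Their variances are $c\sigma^2$ and $(1-c)\sigma^2$, with $0<c<1$. The current $J$ is bounded by a constant $J_0$ and may depend on $\omega$ and earlier reference spikes. The process $\zeta$ is part of $\omega$, and the target is any map as in \As{as:excl}.

\begin{prop}\label{prop:lif}
This circuit satisfies \As{as:noise}, and has the following properties.
\begin{enumerate}
\item[(i)] For the positive constant waveform of norm one, \As{as:comp} holds for every
\[
0<\beta<\frac{1-c}{1+D/(2\tau_I)} .
\]
\item[(ii)] Let $\br\subset(0,D)$ have interspike intervals longer than $\tau_r$. Suppose that $\mathsf T(\omega,\cdot)$ is almost surely continuous at $\br$, for weak convergence of counting measures. For any $s_0>0$, the responses to smooth stimuli with $0\le s(t)\le s_0$ determine the law of $\bT^{(\br)}$.
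\end{enumerate}
\end{prop}

\idea A stimulus fails to control firing only when the Gaussian input is comparably large. For (ii), a difference of two nonnegative waveforms forces any admissible train in the limit (Appendix~\ref{app:lif}).

For $c=1/2$ and $\tau_I=50$ ms, as in the base circuit of \cite{source}, a $10$ ms trial allows any $\beta<5/11$. Part (ii) recovers the outcome of assigning an entire presynaptic train.

\subsection{Knowing the reference neuron does not remove the cost}

The lower bound in Theorem~\ref{thm:main} uses a particular neuron. The next result shows that, along the waveform $h$, the order of the exponent is the same for every neuron with Gaussian common input. Given a reference mechanism $\mathsf R$ and the law of its inputs, let $\mathcal C(\mathsf R)$ be the circuits obtained by attaching any target satisfying \As{as:excl}. The target may have additional independent noise.

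\begin{theorem}\label{thm:every}
Let the reference satisfy \As{as:comp} and have the form $\bR(s)=\mathsf R'(\omega',\xi+Uh+s)$. Here $\omega=(\omega',U)$, and $U$ is a nondegenerate centered normal variable, with $\omega'$, $U$ and $\xi$ independent. There is $B<\infty$ such that, under \eqref{eq:range} and for large $n$,
\[
e^{-Bk_n}\le\mathcal R_n\big(\mathcal C(\mathsf R),\{zh:|z|\le a_n\}\big)\le e^{-(\kappa-o(1))k_n}.
\]
\end{theorem}

\idea A Laplace transform argument shows that $k$ derivatives of the probability of silence cannot approximate a constant more closely than $e^{-O(k)}$. Duality then supplies two nearly indistinguishable targets (Appendix~\ref{app:every}).

The theorem applies to \eqref{eq:lif}. Indeed, $\zeta$ is a multiple of an independent copy of $\xi$, so it splits into $Uh$ and an independent remainder. It suffices that $J$ be constant.

\section{Neural perturbations for calibration and ground truth}

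\subsection{One weak stimulus level tests an observational estimator}

An experimenter may want only to check a method that will later be used without stimulation. Let $\tilde\theta(\bR,\bT)$ be any bounded estimate of the effect in one trial, with $\tilde\theta(\emptyset,\cdot)=0$. The normalized estimator of \cite{source} qualifies, for any values of its free parameters $(\delta,\tau,\Delta)$, when counts are bounded and its synchrony fractions $q$ stay bounded away from one.

Call $\tilde\theta$ \emph{unbiased at} $z$ if its mean under $zh$ is $\E[Y(zh)-Y^{(\emptyset)}]$. Its implied background is $Y-\tilde\theta$; suppose $|Y-\tilde\theta|\le M_0$. Draw a single amplitude $Z$ uniformly from $[0,a]$. Record $n$ spontaneous trials and $n$ trials under $Zh$. Reject if the two sample means of $Y-\tilde\theta$ differ by more than $2M_0\sqrt{\log(2/\alpha)/n}$.

\begin{theorem}\label{thm:test}
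Under \As{as:excl}, if $\tilde\theta$ is unbiased at every $z\in[0,a]$, the test rejects with probability at most $\alpha$. Under \As{as:noise}--\As{as:sil}, if $\tilde\theta$ is biased at $z=0$, the rejection probability tends to one, however small $a>0$ is.
\end{theorem}

\idea The mean implied background is entire in $z$ and is correct at $z=-\infty$. If it is constant near zero, it is correct everywhere (Appendix~\ref{app:id}).

Checking that a corrected outcome does not depend on a randomized assignment is the principle of $g$-estimation \cite{robins}. The additional conclusion here is that no bias can escape the check. Inverting the test gives a confidence set for $(\delta,\tau,\Delta)$. It covers any value at which the estimator is unbiased under weak stimulation, and eventually excludes any fixed value that is biased for spontaneous activity. Its coverage does not rely on Gaussian noise. The consistency statement is for each fixed circuit, and is not uniform over circuits.

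\subsection{Unlimited excitation is still not a randomized experiment}

Under \As{as:comp}, comparing shams with the inhibitory stimulus $-\sqrt{\beta^{-1}\log n}\,h$ estimates $\theta$ with error $O(n^{-1/2})$. So does an ideal experiment that assigns silence with positive probability. Excitation cannot match them.

For the LIF neuron, let $\mathcal S_+$ contain all currents $s(t,V)\ge0$ on $[0,D]\times(-\infty,1]$ that are measurable, locally bounded, and Lipschitz in $V$ uniformly in $t$. There is no common bound on their size. The set includes injected depolarizing currents of any roughness, and prescribed conductances with reversal potential above threshold.

\begin{theorem}\label{thm:strong}
\leavevmode
\begin{enumerate}
\item[(i)] There is a constant $C'$ such that
\[
n^{-\beta/2-o(1)}\le\mathcal R_n\big(\mathcal C_\beta,\{zh:z\ge0\}\big)\le C'n^{-\beta/300}.
\]
\item[(ii)] For the neuron \eqref{eq:lif} with constant $J$ and known parameters,
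\[
\mathcal R_n(\mathcal C(\mathsf R),\mathcal S_+)\ge n^{-(1-c)/2-o(1)}.
\]
The upper bound in (i) holds here for each $\beta$ in Proposition~\ref{prop:lif}.
\end{enumerate}
\end{theorem}

\idea When common input is large, the reference is almost never silent, and excitation makes silence rarer. These trials contribute to $\theta$, but their counterfactual is hardly ever seen (Appendix~\ref{app:strong}).

\begin{remark}
The exponent for unlimited excitation is determined only up to an absolute constant. We also do not know whether Theorem~\ref{thm:every} extends from one waveform to all weak waveforms. The lower bounds allow arbitrary targets, so further assumptions on the synapse may permit faster rates. The weak-stimulation estimators rely on exact Gaussianity of the private noise, and their explicit constants are not useful at small $n$. In practice, the results favor silencing for measuring $\theta$, and show that weak excitation suffices for testing an estimator of it.
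\end{remark}

\section{Appendix}

\subsection{Identification and testing}\label{app:id}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
By \As{as:noise} and \As{as:excl}, the indicator of any event concerning $(\bR(s),\bT(s))$ has the form $W(\omega,\xi+s)$. At $s=\sum_iz_ih_i$ its expectation is
\[
\E\Big[W(\omega,\xi)\exp\Big\{\sum_iz_i\hat h_i(\xi)-\frac12\sum_{i,j}z_iz_j\langle h_i,h_j\rangle\Big\}\Big].
\]
This is entire on $\mathbb C^p$ by dominated convergence, so its values on $[0,a]^p$ determine it. This proves (i). Since $\bT(-xh)=\bT^{(\emptyset)}$ whenever $\bR(-xh)=\emptyset$, the law of $\bT(-xh)$ converges in total variation to that of $\bT^{(\emptyset)}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $F(z)$ be the mean of $Y-\tilde\theta$ under $zh$. Unbiasedness at $z$ means $F(z)=m$. Under the null, conditionally on $Z$, the difference of sample means has mean zero. It is a sum of $2n$ independent terms, each of range at most $2M_0/n$. Hoeffding's inequality gives the level.

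By Lemma~\ref{lem:entire}, $F$ is entire. Since $Y-\tilde\theta=Y^{(\emptyset)}$ on silent trials, \As{as:sil} gives $F(-x)\to m$. If $F(0)\neq m$, then $F$ is not constant, so $F(z)=F(0)$ has finitely many solutions in $[0,a]$. Hence $F(Z)\ne F(0)$ almost surely. Apply the law of large numbers conditionally on $Z$, and then dominated convergence.
\end{proof}

\subsection{Point estimation proofs}\label{app:upper}

We use $(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$. For $\mu_k=\int_0^\infty t^k\phi(t)\,dt$ and $k\ge1$, we also have
\begin{equation}\label{eq:mu}
\mu_{k+1}\le\sqrt{k+1}\,\mu_k,\qquad \mu_k\ge\tfrac13(k/e)^{k/2}.
\end{equation}
The first follows from Cauchy--Schwarz and $\mu_{k+2}=(k+1)\mu_k$. For the second, put $t=\sqrt k+u$ with $u\ge0$. The inequality $\log(1+v)\ge v-v^2/2$ gives $t^ke^{-t^2/2}\ge(k/e)^{k/2}e^{-u^2}$. Integration gives the constant $1/(2\sqrt2)>1/3$.

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
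We have $\E[w(Z)f(Z)]=\sum_i\ell_if(ia/k)$. Rescaling Lemma~\ref{lem:entire} gives $|f^{(k)}|\le\|h\|^k\sqrt{k!}$ on $\mathbb R$. By the interpolation remainder formula, the sum differs from $f(-L)$ by at most $(\|h\|(L+a))^k/\sqrt{k!}$. By \eqref{eq:f}, $|f(-L)-m|\le\Prob(\bR(-Lh)\ne\emptyset)$. Finally,
\[
\sum_i|\ell_i|\le\sum_{i=0}^{k-1}\frac{(k(L+a)/a)^{k-1}}{i!\,(k-1-i)!}
=(2(1+L/a))^{k-1}\frac{k^k}{k!}\le(2e(1+L/a))^k .
\]
Apply \eqref{eq:bv}. For the stated $k$ and $L$, the first two terms vanish in the limit and the third is $n^{-1/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binom}]
Write $z=x+iy$. Apply Lemma~\ref{lem:entire} to $Y^{(\emptyset)}\ind\{\bR=\emptyset\}$ and to $Y^{(\emptyset)}\ind\{\bR\ne\emptyset\}$. With \As{as:comp}, this gives
\begin{equation}\label{eq:half}
|f(z)|\le Ce^{(y^2-\beta x^2)/2}\quad(x\ge0),\qquad |m-f(z)|\le Ce^{(y^2-\beta x^2)/2}\quad(x\le0).
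\end{equation}
Define the entire function
\[
M(z)=\int_0^\infty e^{-\sqrt\lambda\,zt}\phi(t)\,dt .
\]
It satisfies $M(z)+M(-z)=e^{\lambda z^2/2}$, and $|M(z)|\le1/2$ for $x\ge0$. Set
\[
G(z)=e^{\lambda z^2/2}f(z)-mM(z)=e^{\lambda z^2/2}\big(f(z)-m\big)+mM(-z).
\]
Use the first expression for $x\ge0$ and the second for $x\le0$. Since $\lambda-\beta=1-\lambda=\nu$, \eqref{eq:half} yields
\begin{equation}\label{eq:growth}
|G(z)|\le2Ce^{\nu|z|^2/2}\qquad\text{for all }z\in\mathbb C .
\end{equation}

For a real smooth function $g$, let $\mathcal Dg=\E[(-1)^Kg(aK/k)]$. The mean value theorem for finite differences gives
\[
\mathcal Dg=(-a/2k)^kg^{(k)}(x_g)\qquad\text{for some }x_g\in[0,a].
\]
The binomial theorem gives $\mathcal DM=d_k$. Therefore
\begin{equation}\label{eq:bias}
\E[w(Z)f(Z)]-m=\mathcal DG/d_k .
\end{equation}

For the denominator, apply Jensen's inequality under the density $t^k\phi(t)/\mu_k$ on $(0,\infty)$, and then \eqref{eq:mu}:
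\begin{equation}\label{eq:den}
d_k\ge\Big(\frac a{2k}\Big)^k\lambda^{k/2}\int_0^\infty t^ke^{-\sqrt\lambda\,at}\phi(t)\,dt
\ge\frac13\Big(\frac a{2k}\Big)^k\Big(\frac{\lambda k}e\Big)^{k/2}e^{-a\sqrt{\lambda(k+1)}} .
\end{equation}
For the numerator, use \eqref{eq:growth} and Cauchy's estimate on the circle of radius $\sqrt{k/\nu}$ about $x_G$:
\[
|\mathcal DG|\le2C\Big(\frac a{2k}\Big)^kk!\Big(\frac{e\nu}k\Big)^{k/2}e^{a\sqrt{\nu k}+\nu a^2/2}.
\]
As $\lambda+\nu=1$, we have $\sqrt{\nu k}+\sqrt{\lambda(k+1)}\le\sqrt{2k+1}\le2\sqrt k$. Thus \eqref{eq:bias} is at most
\[
6eC\sqrt k\,(\nu/\lambda)^{k/2}e^{2a\sqrt k+a^2/4}\le Cb_k
\]
in absolute value. Finally, $\|w\|_\infty=e^{\lambda a^2/2}/d_k$. This is at least one because $d_k\le1$. It is at most $W_k$ by \eqref{eq:den} and $4e/\lambda\le22$.
\end{proof}

\subsection{Proof of the sharp rate}\label{app:main}

All lower bounds use the following pair of circuits.

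\begin{lemma}\label{lem:two}
Fix a reference mechanism and a function $\psi(\omega)$ with $|\psi|\le1$. Put
\[
p(s)=\Prob(\bR(s)=\emptyset),\qquad f_\psi(s)=\E[\psi\,\ind\{\bR(s)=\emptyset\}].
\]
If $f_\psi(s)^2\le p(s)/(4n)$ for all $s\in\mathcal S$, then $\mathcal R_n(\mathcal C(\mathsf R),\mathcal S)\ge|\E\psi-f_\psi(0)|/8$.
\end{lemma}

\begin{proof}
In two circuits labeled $\pm$, let the target fire at most once, at the end of the trial. It always fires if the reference has fired. Otherwise it fires with probability $1/2\pm\psi/4$, using an independent uniform variable added to $\omega$. The effects are
\[
\theta_\pm=\E\big[\ind\{\bR(0)\ne\emptyset\}(1/2\mp\psi/4)\big],
\]
so $|\theta_+-\theta_-|=|\E\psi-f_\psi(0)|/2$.

Under any stimulus, the two laws of $(\bR,\bT)$ agree on $\{\bR\neq\emptyset\}$. The remaining two outcomes have masses $p/2\pm f_\psi/4$ and $p/2\mp f_\psi/4$. Each is at least $p/4$, since $|f_\psi|\le p$. The $\chi^2$ divergence, and hence the Kullback--Leibler divergence, is thus at most $2f_\psi^2/p\le1/(2n)$. (It is zero if $p=0$.)

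By the chain rule, the Kullback--Leibler divergence for any adaptive experiment is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. The two risks of any estimator therefore sum to at least $|\theta_+-\theta_-|/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u_n=a^{-2}\log n$. By \eqref{eq:range}, $u_n\to\infty$, $k_n\to\infty$ and $k_n/a^2=u_n/\log u_n$. Hence, whenever $k\sim tk_n$ for a fixed $t>0$,
\begin{equation}\label{eq:asy}
a^2=o(k),\qquad k=o(\log n),\qquad (Ak/a^2)^{k/2}=n^{t/2+o(1)}\quad\text{for each fixed }A>0 .
\end{equation}

\noindent\textbf{Upper bound.} Take $k\sim(1-\epsilon)k_n$. Then $b_k=e^{-(\kappa+o(1))k}$ and $W_k/\sqrt n=n^{-\epsilon/2+o(1)}$. The latter is negligible because $k=o(\log n)$. Apply \eqref{eq:bv} and let $\epsilon\downarrow0$.

\medskip\noindent\textbf{Lower bound.} Use the threshold unit \eqref{eq:unit}. Every circuit with this reference belongs to $\mathcal C_\beta$. A stimulus acts only through $z=\langle h,s\rangle\in[-a,a]$, so we write $p$ and $f_\psi$ as functions of $z$. For $\psi=\psi(U)$,
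\[
p(z)=\Phi(-\sqrt\beta z),\qquad f_\psi(z)=\int_z^\infty g_\psi,\qquad \E\psi=\int_{\mathbb R}g_\psi,
\]
where $g_\psi(z)=\E[\psi(U)\phi(U+z)]$. Define
\[
\chi_j(u)=\He_j(u/\sqrt\nu)\,e^{-u^2/(4\nu)}/\sqrt{j!}.
\]
The inequality $|\He_j(v)|e^{-v^2/4}\le\sqrt{j!}$ for real $v$ \cite{indritz} gives $|\chi_j|\le1$. Note that $1/2+1/(2\sigma_U^2)=1/(4\nu)$. Substituting $u=\sqrt\nu\,v$, and using $\int\He_j(v)e^{tv}\phi(v)\,dv=t^je^{t^2/2}$, we find
\begin{align}
g_{\chi_j}(z)&=\frac{\sqrt\nu\,\phi(z)}{\sigma_U\sqrt{j!}}\int\He_j(v)e^{-\sqrt\nu\,zv}\phi(v)\,dv
=\frac{\sqrt\nu}{\sigma_U}\,\frac{(-\sqrt\nu\,z)^j}{\sqrt{j!}}\,\phi(\sqrt\lambda\,z),\label{eq:g}\\
A_j&:=\int_0^\infty|g_{\chi_j}|=\frac{e^{-\kappa(j+1)}\mu_j}{\sigma_U\sqrt{j!}} .\nonumber
\end{align}
By \eqref{eq:mu}, $A_{j+1}\le A_j$ and $A_j\ge c_\beta\,j^{-1/4}e^{-\kappa j}$ for $j\ge1$, with $c_\beta>0$.

For even $k\ge2$, let
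\[
\psi=\frac12\Big(\frac{A_{k+1}}{A_k}\chi_k+\chi_{k+1}\Big),
\]
so that $|\psi|\le1$. The function $g_{\chi_k}$ is even and nonnegative. The function $g_{\chi_{k+1}}$ is odd, and negative on $(0,\infty)$. It follows that
\[
f_\psi(0)=0,\qquad \E\psi=A_{k+1}.
\]
If $a^2\le k$, integrating \eqref{eq:g} from $0$ gives
\begin{equation}\label{eq:small}
\sup_{|z|\le a}|f_\psi(z)|\le\frac{a^{k+1}}{\sigma_U\sqrt{k!}}\le\frac{\sqrt k}{\sigma_U}\Big(\frac{ea^2}k\Big)^{k/2}.
\end{equation}
Choose even $k\sim(1+\epsilon)k_n$. By \eqref{eq:asy}, $\sup f_\psi^2\le n^{-1-\epsilon+o(1)}$, while $p\ge\Phi(-a)=n^{-o(1)}$. Lemma~\ref{lem:two} gives
\[
\mathcal R_n\ge A_{k+1}/8\ge e^{-(1+\epsilon+o(1))\kappa k_n}.
\]
Let $\epsilon\downarrow0$.

If $a\le n^{-\epsilon}$, fix instead an even $k>1/\epsilon$. By \eqref{eq:small}, Lemma~\ref{lem:two} applies for large $n$ and gives the constant lower bound $A_{k+1}/8$.
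\end{proof}

\subsection{Proof for an arbitrary reference neuron}\label{app:every}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, put $S(u)=\Prob(\mathsf R'(\omega',\xi+uh)=\emptyset)$. Constants below do not depend on $k$.

\medskip\noindent\textbf{Step 1: decay.} Cameron--Martin and Cauchy--Schwarz give $S(x)^2\le e^{(x-u)^2}S(u)$. By \As{as:comp}, $S$ is not identically zero, so it is positive everywhere. Moreover, for $x\ge0$,
\[
e^{-1}S(x)^2\,\Prob(|U|\le1)\le\E S(x+U)\le Ce^{-\beta x^2/2}.
\]
Lemma~\ref{lem:entire} gives $|S^{(j)}|\le\sqrt{j!\,S}$. Thus, with $u_+=\max(u,0)$,
\begin{equation}\label{eq:Sj}
|S^{(j)}(u)|\le C_1\sqrt{j!}\,e^{-\beta u_+^2/8}.
\end{equation}

\noindent\textbf{Step 2: approximation.} Let $A=24/\beta$ and $L=A\sqrt k$. We claim that for large $k$, every $F=\sum_{j<k}\gamma_jS^{(j)}$ with real coefficients satisfies
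\begin{equation}\label{eq:claim}
\int_{-L}^{L+1}|F-1|>\frac14 .
\end{equation}
Put $P(t)=\sum_j\gamma_j(-t)^j$ and $\Lambda=\sum_j|\gamma_j|k^{j/2}$. By \eqref{eq:Sj},
\begin{equation}\label{eq:F}
|F(u)|\le C_1\Lambda e^{-\beta u_+^2/8}.
\end{equation}
The number $\Lambda$ is the sum of the absolute coefficients of $v\mapsto P(\sqrt k\,v)$. Interpolate this polynomial at $1+i/k$, $0\le i<k$. The absolute coefficients of the $i$th Lagrange polynomial sum to at most $(3k)^{k-1}/(i!\,(k-1-i)!)$. The total over $i$ is at most $(6e)^k\le e^{3k}$. Hence
\begin{equation}\label{eq:Lam}
\Lambda\le e^{3k}\max_{\sqrt k\le t\le2\sqrt k}|P(t)| .
\end{equation}
For $t>0$, integration by parts, justified by \eqref{eq:Sj}, gives
\[
\int_{\mathbb R}e^{tu}F(u)\,du=P(t)\int_{\mathbb R}e^{tu}S(u)\,du .
\]
The last integral is at least $c_1=\int_0^1S>0$. For $\sqrt k\le t\le2\sqrt k$ and $|u|\ge L$, our choice of $A$ gives $tu-\beta u_+^2/8\le-\sqrt k\,|u|$. Splitting the integral at $\pm L$ and using \eqref{eq:F} and \eqref{eq:Lam}, we obtain
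\[
\Lambda\le\frac{e^{3k}}{c_1}\Big(e^{2Ak}\int_{-L}^L|F|+2C_1\Lambda e^{-Ak}\Big).
\]
For large $k$ the last term can be absorbed on the left. If \eqref{eq:claim} fails, it follows that $\Lambda\le2c_1^{-1}(2L+1)e^{(3+2A)k}$. Since $\beta L^2/8=3Ak$, \eqref{eq:F} then gives, on $[L,L+1]$,
\[
|F|\le2C_1c_1^{-1}(2L+1)e^{(3-A)k}<\tfrac12 .
\]
The integral in \eqref{eq:claim} therefore exceeds $1/2$, a contradiction. This proves the claim.

\medskip\noindent\textbf{Step 3: duality.} The density of $U$ is at least $e^{-O(k)}$ on $[-L,L+1]$. By \eqref{eq:claim}, $\E|F(U)-1|\ge e^{-B_1k}$ for some $B_1$ and every such $F$. The Hahn--Banach theorem in $L^1$ supplies $\psi(U)$ with
\[
|\psi|\le1,\qquad \E\psi\ge e^{-B_1k},\qquad \E[\psi(U)S^{(j)}(U)]=0\quad(0\le j<k).
\]
Now $f_\psi(zh)=\E[\psi(U)S(U+z)]$, so $f_\psi(0)=0$. Taylor's theorem and $|S^{(k)}|\le\sqrt{k!}$ give $|f_\psi(zh)|\le a^k/\sqrt{k!}$ for $|z|\le a$. For $k=\lceil3k_n\rceil$, this is at most $n^{-3/2+o(1)}$ by \eqref{eq:asy}. Since $f_\psi^2\le p|f_\psi|$, Lemma~\ref{lem:two} applies and gives $\mathcal R_n\ge e^{-B_1k}/8$.
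\end{proof}

\subsection{Integrate-and-fire proofs}\label{app:lif}

\begin{proof}[Proof of Proposition~\ref{prop:lif}]
Equation \eqref{eq:lif} involves $\xi$ and $s$ only through their sum, which gives \As{as:noise}. Let $\eta=\zeta+\xi$ and $Q=J_0+\sup_{[0,D]}|\eta|$.

(i) By \eqref{eq:ou}, the constant waveform of norm one has height $h_0$, with
\[
h_0^2=\frac{(1-c)\sigma^2}{1+D/(2\tau_I)} .
\]
Suppose $xh_0\ge Q+1/\tau_m+2/D$. Under $-xh$, the total input is negative and there is no spike. Under $xh$, $dV/dt\ge2/D$ until the first spike, so a spike occurs. The Borell--Tsirelson inequality \cite{bogachev} gives $\Prob(\sup|\eta|>\E\sup|\eta|+u)\le e^{-u^2/(2\sigma^2)}$ for $u\geq0$. Hence \As{as:comp} holds for each $\beta<h_0^2/\sigma^2$, with a suitable $C$.

(ii) Write $\br=\{r_i\}$. Take $0<\epsilon<\tau_r$ so small that the intervals $(r_i,r_i+\epsilon)$ lie in $(0,D)$ and are separated by more than $\tau_r$. Let $g\ge0$ be smooth and supported in these intervals, with integral at least $(D+1)e^{D/\tau_m}$ on each. Apply $s=x(g-1)$, with $x>\max(Q,1+DQ)$.

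Outside the intervals the input is negative, so no spike occurs there. The neuron is therefore not refractory at any $r_i$. If it did not fire in the $i$th interval, integration from its last release from reset would give
\[
V(r_i+\epsilon)\ge x(D+1)-xD-DQ>1,
\]
which is impossible. It fires only once there, because $\epsilon<\tau_r$. Thus, almost surely, $\bR(x(g-1))$ matches $\br$ to within $\epsilon$ for all large $x$.

Theorem~\ref{thm:id}(i), with $h_1=g$, $h_2=1$ and $a=s_0/(1+\sup g)$, determines the law of $\bT(x(g-1))$. Let $x\to\infty$ and then $\epsilon\to0$. Continuity gives the law of $\bT^{(\br)}$. When two circuits are compared, $\epsilon$ and $g$ can be chosen to serve for both.
\end{proof}

\subsection{Proof for unlimited excitation}\label{app:strong}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
\textbf{Upper bounds.} In Proposition~\ref{prop:poly}, take $k=\lfloor(\log n)/5\rfloor$ and $L=a=\sqrt k/(2e)$. The error is at most
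\[
Ce^{-\beta k/(8e^2)}+e^{-k/2}+2(4e)^kn^{-1/2}.
\]
Since $40e^2<300$ and $\log(4e)/5<0.48$, this is $O(n^{-\beta/300})$.

\medskip\noindent\textbf{Lower bound in (ii).} Let $\mathcal L$ be the positive multiple of the functional
\[
v\mapsto\int_0^De^{-(D-t)/\tau_m}v(t)\,dt
\]
for which $G=\mathcal L(\eta)$ has variance one, where $\eta=\zeta+\xi$. Then $U=\mathcal L(\zeta)$ and $N=\mathcal L(\xi)$ are independent normal variables with variances $c$ and $1-c$, and $G=U+N$.

Put $\rho(t)=\operatorname{Cov}(\eta(t),G)$, which is positive, and $\eta^\perp=\eta-G\rho$. The covariances of $\zeta$ and $\xi$ are proportional, so $\operatorname{Cov}(\eta(t),U)=c\rho(t)$ and $\operatorname{Cov}(\eta(t),N)=(1-c)\rho(t)$. Hence $\eta^\perp$ is independent of $(U,N)$.

Fix $s\in\mathcal S_+$, extend it by $s(t,V)=s(t,1)$ for $V>1$, and condition on $\eta^\perp$. Consider the solution of \eqref{eq:lif} without reset. By scalar comparison, it is nondecreasing in $G$ and is at least the solution with $s=0$. The latter, at time $D$, is an increasing affine function of $G$ alone. It equals $1$ at a deterministic value $G=b_0$. The event of no spike therefore has the form
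\[
\{G<b\},\qquad b=b(\eta^\perp,s)\le b_0 .
\]

Let $\psi=\ind\{U>L\}$. Since $\Prob(U>L\mid G=g)$ increases with $g$, the probability $\Prob(U>L\mid G<b)$ increases with $b$. Averaging over $\eta^\perp$ gives $f_\psi(s)\le\pi_L\,p(s)$ for every $s\in\mathcal S_+$, where
\[
\pi_L=\Prob(U>L\mid G<b_0)\le\frac{\Prob(U>L)\,\Prob(N<b_0-L)}{\Phi(b_0)}
=\exp\Big\{-\frac{(1+o(1))L^2}{2c(1-c)}\Big\}
\]
as $L\to\infty$. Take $L^2=(1+\epsilon)c(1-c)\log n$. For large $n$, $f_\psi^2\le\pi_L^2\,p\le p/(4n)$. Also $f_\psi(0)\le\pi_L=o(\Prob(U>L))$. Lemma~\ref{lem:two} gives
\[
\mathcal R_n\ge\frac{1-o(1)}8\,\Prob(U>L)=n^{-(1+\epsilon)(1-c)/2+o(1)}.
\]
Let $\epsilon\downarrow0$.

\medskip\noindent\textbf{Lower bound in (i).} Multiply the two inputs in \eqref{eq:unit} by $\sqrt\beta$, so that their sum $G$ has variance one and common fraction $c=1-\beta$. Under $zh$ with $z\ge0$, silence is the event $\{G\le-\sqrt\beta z\}$. The preceding paragraph applies with $b_0=0$.
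\end{proof}

\begin{thebibliography}{99}\small

\bibitem{source} Z. Saccomano, S. McKenzie, H. G. Rotstein and A. Amarasingham. A causal inference approach of monosynapses from spike trains. arXiv:2405.02786, 2024.

\bibitem{english} D. F. English, S. McKenzie, T. Evans, K. Kim, E. Yoon and G. Buzs\'aki. Pyramidal cell-interneuron circuit architecture and dynamics in hippocampal networks. \emph{Neuron} 96, 2017.

\bibitem{platkiewicz} J. Platkiewicz, Z. Saccomano, S. McKenzie, D. English and A. Amarasingham. Monosynaptic inference via finely-timed spikes. \emph{J. Comput. Neurosci.} 49, 2021.

\bibitem{mehler} D. M. A. Mehler and K. P. Kording. The lure of misleading causal statements in functional connectivity research. arXiv:1812.03363, 2018.

\bibitem{lepperod} M. E. Lepper\o d, T. St\"ober, T. Hafting, M. Fyhn and K. P. Kording. Inferring causal connectivity from pairwise recordings and optogenetics. \emph{PLoS Comput. Biol.} 19, 2023.

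\bibitem{imbens} G. W. Imbens and J. D. Angrist. Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 1994.

\bibitem{heckman} J. J. Heckman and E. Vytlacil. Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 2005.

\bibitem{mogstad} M. Mogstad, A. Santos and A. Torgovitsky. Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica} 86, 2018.

\bibitem{tan} J. Tan, J. Blanchet and V. Syrgkanis. Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263, 2026.

\bibitem{desantis} E. De Santis, A. Galves, G. Nappo and M. Piccioni. Estimating the interaction graph of stochastic neuronal dynamics by observing only pairs of neurons. arXiv:2106.07529, 2021.

\bibitem{mossel} E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.

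\bibitem{wakhloo} A. J. Wakhloo and S. Mizera. Connectivity from activity in spiking neural networks. arXiv:2611.21592, 2026.

\bibitem{arellano} M. Arellano and S. Bonhomme. Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica} 85, 2017.

\bibitem{gaillac} C. Gaillac and E. Gautier. Adaptive estimation in the linear random coefficients model when regressors have limited variation. arXiv:1905.06584, 2019.

\bibitem{eckles} D. Eckles, N. Ignatiadis, S. Wager and H. Wu. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458, 2020.

\bibitem{batenkov} D. Batenkov, L. Demanet and H. N. Mhaskar. Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35, 2019.

\bibitem{donoho} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 1991.

\bibitem{polyanskiy} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

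\bibitem{bogachev} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{tian} J. Tian and J. Pearl. Probabilities of causation: bounds and identification. \emph{Ann. Math. Artif. Intell.} 28, 2000.

\bibitem{levin} D. Levin. Development of non-linear transformations for improving convergence of sequences. \emph{Int. J. Comput. Math.} 3, 1973.

\bibitem{robins} J. M. Robins. Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Commun. Statist. Theory Methods} 23, 1994.

\bibitem{indritz} J. Indritz. An inequality for Hermite polynomials. \emph{Proc. Amer. Math. Soc.} 12, 1961.

\end{thebibliography}

\end{document}
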